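# A Short Proof of the Power Penalty Convergence Rate for a Discrete HJB Complementarity Problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhang, Yang and Wang proved that the power penalty approximation of a discrete Hamilton-Jacobi-Bellman (HJB) complementarity problem has error $O(\lambda^{-k})$ when the coefficient matrices are strictly row diagonally dominant M-matrices. We prove this theorem by examining one row of the penalized system, a row in which the error has largest modulus. The argument uses no a priori bound, residual estimate, matrix inverse or barrier. Under the same assumptions, it covers all $\lambda,k>0$, gives an explicit constant, and identifies the best constant for each problem.

**Key words:** *HJB equation; complementarity problem; power penalty; diagonal dominance; convergence rate*

**Mathematics Subject Classification:** *65K15, 65N12, 90C33*

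## 1 Introduction

Control problems with an option to stop, such as the valuation of American options under uncertain volatility, lead to obstacle problems of the form

$$\max\Big\{\min_{u\in U}[\mathcal L(u)v-\phi],\ v-\psi\Big\}=0,$$

where $\mathcal L(u)$ is a differential operator depending on a control $u$, $\phi$ is a source term and $\psi$ is the obstacle. An implicit discretization requires the following problem to be solved at each time step.

**Problem 1.1.** Find $x\in\mathbb R^N$ such that

$$\max\{F(x),\,x-g\}=0,\qquad\text{where}\quad F_i(y):=\min_{q\in\mathcal Q}\big(A(q)y-b(q)\big)_i. \tag{1.1}$$

The data are a control set $\mathcal Q$, matrices $A(q)=(a_{ij}(q))\in\mathbb R^{N\times N}$, and vectors $b(q),g\in\mathbb R^N$.

We write $\mathbb I=\{1,\dots,N\}$, $e=(1,\dots,1)^\top$ and $[y]_+=\max\{y,0\}$. Inequalities, maxima and powers of vectors are taken componentwise. We also set

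$$K:=\big\|[-F(g)]_+\big\|_\infty ,$$

a number computed directly from the data. In complementarity form, (1.1) reads

$$F(x)\le0,\qquad x\le g,\qquad x_i=g_i\ \text{ whenever }F_i(x)<0. \tag{1.2}$$

The power penalty method replaces $x$ by the solution $x_\lambda$ of $F(x_\lambda)+\lambda[x_\lambda-g]_+^{1/k}=0$. The main theorem of Zhang, Yang and Wang [8, Theorem 3.5] states that $\|x-x_\lambda\|_\infty\le C/\lambda^k$ for large $\lambda$. Their proof bounds $x_\lambda$ uniformly, estimates its residual in (1.1), splits $\mathbb I$ into four sets, and inverts two auxiliary M-matrices. Witte and Reisinger [7] had used a similar scheme of proof for first-order penalty approximations.

The simplest earlier route known to us is the barrier argument of Jakobsen [1, Lemmas 2.3, 2.4 and 4.1]. It is written for $k=1$ but adapts directly to every $k$. In our notation, it rests on a comparison principle for (1.1) and another for the penalized equation. One checks that $x_\lambda$ is a supersolution of (1.1), that $x_\lambda-\|[x_\lambda-g]_+\|_\infty e$ is a subsolution of (1.1), and that $g+(K/\lambda)^ke$ is a supersolution of the penalized equation. Three comparisons then give

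$$x\le x_\lambda,\qquad x_\lambda-x\le\|[x_\lambda-g]_+\|_\infty\,e,\qquad x_\lambda\le g+(K/\lambda)^ke. \tag{1.3}$$

Reisinger and Zhang [3, Section 1] describe the shift of the penalized solution into the feasible set as an essential step in such estimates.

Both routes estimate the constraint violation and then transfer the estimate to the error. We observe that no transfer is needed: *a nonzero error attains its largest modulus at an index where $x_i=g_i<(x_\lambda)_i$.* At that index the error is the argument of the penalty term, so its size can be read from the equation. The complete proof consists of the one-line inequality in Lemma 2.2 and the paragraph following Theorem 3.2. It uses none of the inequalities (1.3), and Section 4 gives a case in which two of them fail while the sharper of our two bounds survives.

The tools are standard. Lemma 2.2 is the usual discrete maximum principle, a form of which is taken as an axiom in [3, (1.2)]. Testing a component of largest modulus is a classical way to obtain stability bounds; see [6] and [3, Lemma 2.3]. Testing one suitable component also underlies the theory of P-functions [2], which has been applied to penalty methods in [5]. Neither the rate nor the constant $K^k$, which follows from (1.3), is claimed as new. Our contribution is the shorter derivation, which also yields the best constant.

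We work under the following assumptions.

**(A)** Each $A(q)$ is a strictly row diagonally dominant M-matrix:

$$a_{ij}(q)\le0\quad(j\ne i),\qquad a_{ii}(q)>\sum_{j\ne i}|a_{ij}(q)|\quad(i\in\mathbb I).$$

**(B)** The minimum defining $F_i(y)$ is attained for all $y\in\mathbb R^N$ and $i\in\mathbb I$.

**Remark 1.2.** Assumption (A) is the matrix hypothesis of [8]. Our (B) is implicit in the statement of the problem and is used throughout [8]. We do not need the continuity of $A$ and $b$ assumed there, nor any bound uniform in $q$. Each $F_i$ is finite and concave on $\mathbb R^N$, hence continuous.

## 2 Power Penalty Approach

For $\lambda>0$ and $k>0$, the penalized problem of [8] is the following.

**Problem 2.1.** Find $x_\lambda\in\mathbb R^N$ such that

$$F(x_\lambda)+\lambda[x_\lambda-g]_+^{1/k}=0. \tag{2.1}$$

In particular, $F(x_\lambda)\le0$. The error estimate needs only the next property of $F$.

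**Lemma 2.2.** *Assume (A) and (B). If $y,z\in\mathbb R^N$ and $y-z$ has a nonnegative maximum at the index $i$, then $F_i(y)\ge F_i(z)$. The inequality is strict if the maximum is positive.*

*Proof.* Let $q$ attain the minimum in $F_i(y)$. Since $F_i(z)\le(A(q)z-b(q))_i$, Assumption (A) gives

$$F_i(y)-F_i(z)\ \ge\ \sum_j a_{ij}(q)(y_j-z_j)\ \ge\ \Big(a_{ii}(q)-\sum_{j\ne i}|a_{ij}(q)|\Big)(y_i-z_i), \tag{2.2}$$

and the first factor on the right is positive. □

The main theorem takes the solutions $x$ and $x_\lambda$ as given, so the reader may now pass directly to Section 3.2. For completeness we verify that they exist and are unique. We use Perron's method of maximal subsolutions; compare [4].

**Proposition 2.3.** *Under (A) and (B), Problem 1.1 has exactly one solution, and so does Problem 2.1 for all $\lambda,k>0$.*

*Proof.* Let $G(y)$ denote either $\max\{F(y),y-g\}$ or $F(y)+\lambda[y-g]_+^{1/k}$. Suppose $y\ne z$. After exchanging them if necessary, $y-z$ has a positive maximum at some $i$, and Lemma 2.2 gives $G_i(y)>G_i(z)$. Thus $G$ has at most one zero.

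For existence, fix $q$. Since $A(q)e$ has positive entries, $y^0=-te$ satisfies $F(y^0)\le0$ and $y^0\le g$ for large $t$. Hence the closed set

$$S=\{y\ge y^0: G(y)\le0\}$$

contains $y^0$. It is also bounded. For the first choice of $G$, its elements satisfy $y\le g$. For the second, if $y\in S$ and $y-g$ has a positive maximum at $i$, then Lemma 2.2 gives

$$\lambda(y_i-g_i)^{1/k}\le-F_i(y)\le-F_i(g)\le K.$$

Choose $y\in S$ maximizing $e^\top y$, and suppose $G_i(y)<0$ for some $i$. Increase $y_i$ slightly to obtain a vector $z$ with $G_i(z)<0$. At each $j\ne i$, the vector $y-z$ attains its maximum $0$, so $G_j(z)\le G_j(y)\le0$ by Lemma 2.2. Then $z\in S$ and $e^\top z>e^\top y$, a contradiction. Therefore $G(y)=0$. □

## 3 Convergence Analysis

### 3.1 Monotonic convergence property

Lemma 2.2 quickly gives the ordering established in [8, Section 3.1]. This ordering is not used in the proof of the rate.

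**Theorem 3.1.** *Assume (A) and (B), and fix $k>0$. If $0<\lambda<\mu$, then $x\le x_\mu\le x_\lambda$.*

*Proof.* If $x-x_\mu$ had a positive maximum at $i$, then $(x_\mu)_i<x_i\le g_i$, and Lemma 2.2 would give $0=F_i(x_\mu)<F_i(x)\le0$. If $x_\mu-x_\lambda$ had a positive maximum at $i$, the same lemma would give

$$0=F_i(x_\mu)+\mu[(x_\mu-g)_i]_+^{1/k}>F_i(x_\lambda)+\lambda[(x_\lambda-g)_i]_+^{1/k}=0.$$

Both are impossible. □

### 3.2 Exponential convergence rate

We now prove the main theorem.

**Theorem 3.2.** *Assume (A) and (B), and let $\lambda,k>0$. If $x$ solves Problem 1.1 and $x_\lambda$ solves Problem 2.1, then*

$$\|x-x_\lambda\|_\infty\le\frac{K^k}{\lambda^k},\qquad K=\big\|[-F(g)]_+\big\|_\infty, \tag{3.1}$$

*and*

$$\|x-x_\lambda\|_\infty\le\frac{\|F(x)\|_\infty^k}{\lambda^k}. \tag{3.2}$$

*Proof.* We may suppose that $m:=\|x-x_\lambda\|_\infty>0$. Choose $i$ with $|(x_\lambda-x)_i|=m$. If $(x_\lambda)_i=x_i-m$, then $(x_\lambda)_i<g_i$, and Lemma 2.2 gives $F_i(x)>F_i(x_\lambda)=0$, contrary to (1.2). Hence $(x_\lambda)_i=x_i+m$, and Lemma 2.2 gives $F_i(x)<F_i(x_\lambda)\le0$. By (1.2), $x_i=g_i$. Row $i$ of (2.1) therefore yields

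$$\lambda m^{1/k}=-F_i(x_\lambda)<-F_i(x)\le-F_i(g), \tag{3.3}$$

where the last step is Lemma 2.2 applied to $x-g$, which has its maximum $0$ at $i$. Dividing by $\lambda$ and taking $k$th powers proves both bounds. □

Estimate (3.1) is [8, Theorem 3.5] with $C=K^k$, or with any $C>0$ if $K=0$. This constant is independent of $x$, $x_\lambda$ and $\lambda$, and $\lambda$ need not be large. Together with Theorem 3.1, the estimate shows that $x_\lambda$ decreases to $x$ as $\lambda\to\infty$, which is [8, Theorem 3.3].

The constant in (3.2) is optimal for every problem satisfying our assumptions.

**Corollary 3.3.** *Under (A) and (B), for each $k>0$,*

$$\sup_{\lambda>0}\lambda^k\|x-x_\lambda\|_\infty=\lim_{\lambda\to\infty}\lambda^k\|x-x_\lambda\|_\infty=\|F(x)\|_\infty^k .$$

*Proof.* Using (2.1), then $x\le g$, and then (3.2), we obtain

$$\|F(x_\lambda)\|_\infty^k=\lambda^k\|[x_\lambda-g]_+\|_\infty\le\lambda^k\|x_\lambda-x\|_\infty\le\|F(x)\|_\infty^k .$$

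Since $x_\lambda\to x$ and $F$ is continuous, the leftmost term tends to the rightmost. □

**Remark 3.4.** Estimate (3.2) does not need the condition $a_{ij}(q)\le0$. Apart from the last step of (3.3), which serves only for (3.1), the proof applies Lemma 2.2 at an index where $y_i-z_i=\|y-z\|_\infty$. At such an index,

$$a_{ij}(q)(y_j-z_j)\ge-|a_{ij}(q)|(y_i-z_i)$$

whatever the sign of $a_{ij}(q)$, so (2.2) remains valid. Thus (3.2) holds for any solutions $x$ and $x_\lambda$, provided that (B) holds and $a_{ii}(q)>\sum_{j\ne i}|a_{ij}(q)|$ for all $i$ and $q$.

## 4 An Example

The following example illustrates the two constants and separates our argument from the barrier argument.

**Example 4.1.** Take a single control, $k=1$, and

$$A=\begin{bmatrix}2&s\\ s&2\end{bmatrix},\qquad b=\begin{bmatrix}1\\0\end{bmatrix},\qquad g=\begin{bmatrix}0\\1\end{bmatrix},\qquad s=\pm1 .$$

Substitution shows that Problems 1.1 and 2.1 are solved by

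$$x=0,\qquad x_\lambda=\frac{1}{2\lambda+3}\begin{bmatrix}2\\-s\end{bmatrix}.$$

Hence $\|x-x_\lambda\|_\infty=2/(2\lambda+3)$, $\|F(x)\|_\infty=1$ and $K=1-s$.

For $s=-1$, Assumption (A) holds. Estimate (3.1) gives the bound $2/\lambda$, and (3.2) gives the asymptotically exact bound $1/\lambda$.

For $s=1$, the matrix is strictly diagonally dominant but is not an M-matrix. The first and third inequalities of (1.3) are false, since $(x_\lambda)_2<x_2$ and $(x_\lambda)_1>g_1+K/\lambda$. Estimate (3.1) also fails. Our proof of (3.2) still applies by Remark 3.4, and again gives the asymptotically exact bound $1/\lambda$.

## 5 Conclusions

For strictly row diagonally dominant M-matrices, the $O(\lambda^{-k})$ estimate of Zhang, Yang and Wang follows from a single row of the penalized equation. Diagonal dominance and complementarity place the largest error on the contact set, where the penalty term measures it exactly. The resulting estimate holds for all $\lambda,k>0$, and its best constant is $\|F(x)\|_\infty^k$.
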